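# A Dichotomy for Deterministic Strategy-Proof Facility Location with Fractional Preferences and Limited Resources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the heterogeneous facility location game of Fang and Liu (AAMAS 2024). Each of $n$ agents on $[0,1]$ divides one unit of weight among $m$ facilities, only some sets of facilities can be built, and the objective is the social utility. With private weights, it was open whether a deterministic strategy-proof mechanism that chooses $k$ out of $m\ge3$ facilities can have an approximation ratio independent of $n$.

We answer this question for every resource constraint that is closed under subsets and allows each single facility. If two feasible sets cover all facilities, a deterministic group strategy-proof mechanism achieves ratio 8, even with private positions. Otherwise, every deterministic strategy-proof mechanism has ratio $\Omega(n)$ for fixed $m$, even with public positions. For choosing $k$ out of $m$ facilities, a bounded ratio is therefore possible exactly when $m\le 2k$. For $k=1$ and $m\ge3$, the optimal deterministic ratio is exactly $(n-1)m+1$. For randomized mechanisms that mix at most $s$ sets of $k$ facilities on each instance, the threshold is $m\le 2ks$.

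The lower bounds follow from a new impossibility theorem for strategy-proof rules with linear utilities. It assumes no unanimity, anonymity, continuity or finite range.

## KEYWORDS

Facility location game; Fractional preferences; Strategy-proofness; Approximation; Cardinal voting

## 1 INTRODUCTION

A town has a list of facilities that its residents would like, and it cannot afford all of them. It must decide which ones to build and where to put them. Residents differ in where they live and in how much they care about each facility, and they will misreport if doing so helps them. Following Procaccia and Tennenholtz [16], one looks for a mechanism without payments that makes honesty a dominant strategy and approximately maximizes the total utility.

Deligkas, Filos-Ratsikas and Voudouris [6] studied this problem when each resident either approves a facility or does not. In that model, a deterministic strategy-proof mechanism chooses $k$ out of $m$ facilities with ratio 2, for all $k$ and $m$. Fang and Liu [8] let residents express intensity through *fractional preferences*, which are nonnegative weights that sum to one. They distinguished three settings:

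- Known-preferences setting: only positions can be misreported.
- Known-positions setting: only preferences can be misreported.
- General setting: both can be misreported.

In the first setting they obtained ratio 2 for all $k$ and $m$. In the other two they obtained a deterministic 6-approximation for choosing one out of two facilities. For larger $m$ they found no deterministic strategy-proof mechanism with a bounded ratio, and none of their lower bounds exceeds 2.

This leaves open the basic question about the model: how scarce can resources be before strategy-proofness rules out every welfare guarantee? We determine the exact boundary for deterministic mechanisms. The answer applies equally to cardinality constraints, budgets and matroids.

### 1.1 Related Work

Chan et al. [5] survey mechanism design for facility location. Fractional preferences were introduced by Fong et al. [9], and the problem of choosing which facilities to build was studied in [6, 7]. Kanellopoulos and Voudouris [14] added candidate locations to the approval model. There, deterministic mechanisms have unbounded ratio when positions are private, and a constant ratio when positions are known. Our impossibility holds with known positions and unrestricted locations.

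The closest work is [8]. For the known-positions setting it gives lower bounds of 1.554 when $k=1$, and $2-1/k$ when $k\ge2$ and $m\ge k(k+1)$. In the general setting it gives a lower bound of 2 when $m\ge k(k+1)$. Our Mechanism 3.1 extends its majority vote between two facilities to a vote between two sets.

Without locations, choosing one facility is the subject of the Gibbard–Satterthwaite theorem [10, 19]. Bhaskar and Ghosh [4] showed that the best deterministic truthful ratio is then $\Theta(mn)$. Barberà, Massó and Neme [2] characterized strategy-proof rules that choose a set from a constrained family under additive preferences. Roughly, the choice splits into independent parts, each decided by a binary vote or a dictator. These results suggest our answer but do not imply it. A location mechanism can continuously lower the value of a facility by moving it away, and it might use this as a substitute for payments.

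Our problem is thus closer to randomized voting. Gibbard's characterization [11] concerns ordinal rules. Hylland's theorem [12] covers cardinal rules but assumes unanimity, which an approximation guarantee does not imply. Without unanimity there are many strategy-proof cardinal rules [1]. Truthful lotteries with unrestricted support achieve ratios that depend only on $m$ [3]. Lotteries with small support have been studied in metric voting without incentive constraints [13].

### 1.2 Our Contribution

A *resource constraint* is a family of feasible sets of facilities that is closed under subsets and contains all singletons. Our main result is the following.

**Theorem 1.1.** *Fix a resource constraint on $m$ facilities.*

1. *If two feasible sets cover all facilities, there is a deterministic group strategy-proof mechanism with ratio at most 8 in the general setting.*
2. *Otherwise, every deterministic strategy-proof mechanism has ratio at least $n/\binom m2-1$ on $n$ agents, even in the known-positions setting.*

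Thus, whenever any deterministic strategy-proof mechanism has a bounded ratio, one majority vote between two fixed plans already has ratio 8. Under a budget constraint, for example, a bounded ratio is possible exactly when the facilities can be split into two affordable groups. Table 1 lists further results.

**Table 1: Summary of results. Upper bounds hold in the general setting and lower bounds in the known-positions setting. The last two rows concern randomized mechanisms, and all others concern deterministic ones.**

| Constraint | Upper bound | Lower bound |
|---|---|---|
| Two feasible sets cover all facilities | $8$ | – |
| No two feasible sets do | $(n-1)m+1$ | $n/\binom m2-1$ |
| $k$ out of $m$, $m\le2k$ | $8$ | – |
| $k$ out of $m$, $m>2k$ | $(n-1)m/k+1$ | $\frac{nm}{k^2(k+1)}$ for $n\ge k(k+1)$ |
| $1$ out of $m\ge3$ | $(n-1)m+1$ | $(n-1)m+1$ |
| $k$ out of $m$, at most $s$ sets, $m\le2ks$ | $8s$ | – |
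| $k$ out of $m$, at most $s$ sets, $m>2ks$ | $(n-1)m/k+1$ | $\Omega(nm)$ for fixed $k,s$ |

The main work is Theorem 4.1. Consider any $r$ facilities that a strategy-proof rule omits when all agents report equal weights. We show that either the rule provides all $r$ of them together on some other profile, or at most $\binom r2$ agents can veto one of them against everybody else.

The theorem also applies to voting without locations. With unit-sum utilities, a strategy-proof randomized rule whose ratio is bounded independently of $n$ must sometimes give positive probability to at least half of the alternatives. This bound is tight.

#### 1.2.1 Paper Organization

Section 2 defines the model. Section 3 gives mechanisms for the general setting, and Section 4 proves the impossibility theorem in the known-positions setting. Section 5 treats the choice of $k$ out of $m$ facilities. Section 6 concludes.

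## 2 PRELIMINARIES

Let $N=\{1,\dots,n\}$ be the agents and $M=\{1,\dots,m\}$ the facilities. Agent $i$ has a position $x_i\in[0,1]$ and a preference $p_i$ in the simplex $\Delta=\{p\in\mathbb R_{\ge0}^m:\sum_jp_j=1\}$. We write $p_i(S)=\sum_{j\in S}p_{i,j}$. An instance is $I=(\mathbf x,\mathbf p)$.

A resource constraint $\mathcal S\subseteq 2^M$ is closed under subsets and contains every singleton. An outcome consists of a set $S\in\mathcal S$ and a location $y_j\in[0,1]$ for each $j\in S$. It gives agent $i$ utility
$$u_i=\sum_{j\in S}p_{i,j}\,(1-|x_i-y_j|).$$
The social utility is $SU=\sum_iu_i$, and $OPT(I)\le n$ denotes its maximum over outcomes.

*Choosing $k$ out of $m$* is the case $\mathcal S=\{S:|S|\le k\}$ with $1\le k<m$. The model of [8] requires exactly $k$ facilities. This makes no difference here: the optimum is the same, our mechanisms can build exactly $k$, and our lower bounds allow fewer.

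A deterministic mechanism maps instances to outcomes, and a randomized mechanism maps them to distributions over outcomes. A mechanism is *strategy-proof* (SP) if no agent can increase her expected utility by misreporting her private information, whatever the others report. It is *group strategy-proof* (GSP) if no joint misreport strictly increases the expected utility of every member of the misreporting group.

The *ratio on $n$ agents* is the supremum of $OPT/SU$ over instances with $n$ agents, using expected social utility for randomized mechanisms. A mechanism has *bounded ratio* if, for the given $\mathcal S$, this quantity is bounded independently of $n$.

A mechanism that is SP in the general setting is SP in the known-positions setting. All our upper and lower bounds therefore hold in both settings.

## 3 GENERAL SETTING

We first suppose that two feasible sets cover all facilities.

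**Mechanism 3.1.** *Fix $S_1,S_2\in\mathcal S$ with $S_1\cup S_2=M$. Agent $i$ votes for $S_1$ if $p_i(S_1)\ge p_i(S_2)$, and for $S_2$ otherwise. Choose $S_1$ if it receives at least $n/2$ votes, and $S_2$ otherwise. Locate every chosen facility at $\frac12$.*

**Theorem 3.1.** *Mechanism 3.1 is a deterministic GSP mechanism with ratio at most 8.*

*Proof.* There are two possible outcomes, and choosing $S_\ell$ gives agent $i$ utility $p_i(S_\ell)(1-|x_i-\frac12|)$. Every agent who strictly prefers the losing set already votes for it. A group of such agents cannot increase its number of votes, so the mechanism is GSP.

Since $p_i(S_1)+p_i(S_2)\ge1$, every agent puts weight at least $\frac12$ on the set she votes for. At least $n/2$ agents vote for the winner, and each of them obtains utility at least $\frac14$. Hence $SU\ge n/8\ge OPT/8$. □

The analysis is tight whenever some feasible pair $\{j,j'\}$ has $j\in S_1\setminus S_2$ and $j'\in S_2\setminus S_1$. Place all agents at 0. Let half of them split their weight equally between $j$ and $j'$, and let the rest put all their weight on $j'$. Then $SU=n/8$ and $OPT=n$.

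For an arbitrary constraint, dictatorship gives a linear ratio.

**Mechanism 3.2.** *Choose a set $S\in\mathcal S$ maximizing $p_1(S)$, and locate its facilities at $x_1$.*

**Theorem 3.2.** *Mechanism 3.2 is GSP and has ratio at most $(n-1)m+1$. For choosing $k$ out of $m$ facilities, its ratio is at most $(n-1)m/k+1$.*

*Proof.* Agent 1 obtains her maximum possible utility $u_1^*$, and nobody else affects the outcome. This gives GSP. Moreover, $SU\ge u_1^*$ and $OPT\le u_1^*+n-1$. Finally, $u_1^*\ge1/m$ in general, and $u_1^*\ge k/m$ when any $k$ facilities can be built. □

## 4 KNOWN-POSITIONS SETTING

Place every agent at 0. Define the *quality* $q_j$ of facility $j$ to be $1-y_j$ if it is built and 0 otherwise. For a randomized mechanism, take the expectation. Agent $i$ then has utility $p_i\cdot q$. An SP mechanism therefore induces an *SP quality rule*, that is, a map $q:\Delta^n\to[0,1]^m$ satisfying
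$$p_i\cdot q(\mathbf p)\ge p_i\cdot q(p_i',\mathbf p_{-i})\qquad\text{for all }i,\ \mathbf p,\ p_i'.$$

**Theorem 4.1.** *Let $q$ be an SP quality rule. Let $T$ be a set of $r\ge1$ facilities that have quality zero when all agents report $(\frac1m,\dots,\frac1m)$. Then at least one of the following holds.*

1. *On some profile, every facility in $T$ has positive quality.*
2. *There are a facility $j\in T$ and a set $B$ of at most $\binom r2$ agents with the following property. For every $\varepsilon>0$, there is a profile on which every agent outside $B$ puts weight at least $1-\varepsilon$ on $j$, all weights of agents in $B$ are within $\varepsilon$ of $\frac1m$, and every facility in $T$ has quality zero.*

The proof studies the region of reports with which a group obtains none of $T$. We show that a pivotal agent who steps just outside this region adds a facility of $T$ without lowering the quality of any other facility of $T$. If no small group has a veto, we can arrange enough such steps to obtain all of $T$.

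### 4.1 Outcomes as affine functions

Positions and locations play no further role in the proof, so we reuse $x$ and $y$ for other points. Inequalities between vectors are coordinatewise, $e_j$ is a unit vector, and $\mathbf 1$ is the all-ones vector.

Let $D=(0,\infty)^T$. For $x\in D$, let $\pi(x)\in\mathbb R^m$ have coordinate $x_j$ for $j\in T$ and coordinate 1 for $j\notin T$. An agent of *type* $x$ has the preference proportional to $\pi(x)$. We use only these preferences and write $q(\mathbf t)$ for the quality vector at $\mathbf t\in D^n$.

Let $q^0=q(\mathbf 1,\dots,\mathbf 1)$. We represent the outcome at $\mathbf t$ by the affine function $L(\mathbf t)$ whose value at $x$ is
$$L(\mathbf t)[x]=\pi(x)\cdot q(\mathbf t)-\pi(\mathbf 1)\cdot q^0 .$$
Its gradient is $(q_j(\mathbf t))_{j\in T}\in[0,1]^T$. Since $q^0$ vanishes on $T$, the function $L(\mathbf 1,\dots,\mathbf 1)$ is identically zero. Strategy-proofness says that
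$$L(\mathbf t)[t_i]\ge L(t_i',\mathbf t_{-i})[t_i].\tag{1}$$

A *block* is a set of agents who make the same report. As observed by Lu et al. [15], inequality (1) also holds for a block with a common true type. To see this, switch its members to the truth one at a time.

Fix the reports outside a block, and let $L(x)$ be the outcome when the block reports $x$. Its *value function* is
$$V(x)=L(x)[x]=\max_{x'\in D}L(x')[x].$$
We use the standard consequences of this formula [17, 18]. The function $V$ is convex, continuous, nondecreasing and differentiable almost everywhere. The affine function $L(x)$ supports $V$ at $x$. Wherever $V$ is differentiable, $L(x)$ is its tangent and is thus determined by $V$.

### 4.2 Two blocks

In this subsection, $L(x,y)$ is the outcome when two disjoint blocks report $x$ and $y$ and all other reports are fixed.

**Lemma 4.1.** *Let $[x,x']$ and $[y,y']$ be disjoint segments in $D$ that lie on one line. Then*
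$$L(x,y)-L(x',y)=L(x,y')-L(x',y')\quad\text{on that line.}$$

*Proof.* Parametrize the line by real numbers so that the segments are $[a_0,a_1]$ and $[b_0,b_1]$ with $a_1<b_0$. The identity is additive under subdivision of either segment. We may therefore assume
$$(a_1-a_0)+(b_1-b_0)<b_0-a_1.\tag{2}$$

Let $Q(a,b)$ be the slope of $L(a,b)$ along the line. For fixed $b$, it is a subgradient at $a$ of the convex function $a\mapsto L(a,b)[a]$. Hence it is monotone in $a$, and
$$L(a,b)[a]-L(a_0,b)[a]=\int_{a_0}^a\big(Q(\sigma,b)-Q(a_0,b)\big)\,d\sigma .$$
The analogous identity holds for the second block.

For $a\in[a_0,a_1]$ and $b\in[b_0,b_1]$, put
$$E(a,b)=L(a,b)-L(a_0,b)-L(a,b_0)+L(a_0,b_0),$$
and let $R(a,b)$ be its slope. The two identities give
$$E(a,b)[a]=\int_{a_0}^aR(\sigma,b)\,d\sigma,\qquad E(a,b)[b]=\int_{b_0}^bR(a,\sigma)\,d\sigma.\tag{3}$$
The left-hand sides differ by $(b-a)R(a,b)$. The number $\mu=\sup|R|$ is finite because qualities are bounded, and we obtain
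$$(b_0-a_1)\,\mu\le\big((a_1-a_0)+(b_1-b_0)\big)\,\mu .$$
By (2), $\mu=0$. By (3), every $E(a,b)$ then vanishes on the line. □

The next lemma extends a local absence of influence to arbitrary reports of the other block.

**Lemma 4.2.** *Let $Z\subseteq D$ be open and convex, and suppose that $L(x,y)$ is the same function for all $x,y\in Z$. Then, for every $y\in D$, the number $L(x,y)[y]$ does not depend on $x\in Z$.*

*Proof.* We may assume $y\notin Z$. Let $x,\tilde x\in Z$ lie on a line through $y$. Choose $y'\in Z$ on this line, strictly closer to $y$ than both of them. Since $L(x,y')=L(\tilde x,y')$, Lemma 4.1 gives
$$L(x,y)=L(\tilde x,y)\quad\text{on this line.}\tag{4}$$

Now fix any segment $[x_0,x_1]\subseteq Z$. Choose $\eta>0$ such that $x\pm\eta(y-x)\in Z$ for every $x$ on the segment. For two points $x,x'$ on the segment, put $E=L(x,y)-L(x',y)$. At either point $\tilde x=x\pm\eta(y-x)$, (4) and (1) give
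$$E[\tilde x]=L(\tilde x,y)[\tilde x]-L(x',y)[\tilde x]\ge0.$$
Thus $\eta\,|E[y]-E[x]|\le E[x]$. Also $E[x']\le0$ by (1). Consequently,
$$|E[y]|\le(1+\eta^{-1})\,(E[x]-E[x'])=(1+\eta^{-1})\,\nabla E\cdot(x-x').$$

Divide the segment into $K$ equal parts and sum over consecutive division points. The gradients telescope, so
$$\big|L(x_1,y)[y]-L(x_0,y)[y]\big|\le\frac{1+\eta^{-1}}{K}\,\big(\nabla L(x_1,y)-\nabla L(x_0,y)\big)\cdot(x_1-x_0).$$
Letting $K\to\infty$ proves the lemma. □

### 4.3 Zero regions and pivotal moves

Fix $\delta\in(0,1)$ and let $z=(1-\delta)\mathbf 1$. For $G\subseteq N$, let $\varphi_G(x)$ be the value at $x$ of the outcome when $G$ reports $x$ and everybody else reports $z$.

By (1), $\varphi_N\ge L(\mathbf 1,\dots,\mathbf 1)=0$. Since $\varphi_N$ is nondecreasing and $\varphi_N(\mathbf 1)=0$, it vanishes near $z$. Hence $L(z,\dots,z)=0$. Applying (1) to the block $G'\setminus G$ gives
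$$0=\varphi_\emptyset\le\varphi_G\le\varphi_{G'}\qquad\text{for }G\subseteq G'.$$

The *zero region* $Z_G$ is the interior of $\{x\in D:\varphi_G(x)=0\}$. It is open, convex and downward closed in $D$, and it contains $z$. Moreover, $Z_\emptyset=D$, and $Z_{G'}\subseteq Z_G$ whenever $G\subseteq G'$.

We construct profiles in a way that avoids ties. Start from $(z,\dots,z)$. A *move* selects a nonempty block of agents who have not yet moved, and changes their report to a point where the block's current value function is differentiable. Such points exist in every nonempty open subset of $D$. A profile is *$G$-regular* if it is obtained by a sequence of moves involving only agents of $G$.

**Lemma 4.3.** *At a $G$-regular profile, the outcome $L$ does not change if the unmoved agents of $G$ replace their reports by arbitrary points of $Z_G$.*

*Proof.* We use induction on the number of moves. Before any move, every common report of $G$ in $Z_G$ gives the zero function, because $\varphi_G$ vanishes near that report. Split $G$ into two blocks. For $x,y\in Z_G$, inequality (1) gives
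$$0=L(y,y)[x]\le L(x,y)[x]\le L(x,x)[x]=0.$$
So the value function of the first block vanishes on $Z_G$, and hence $L(x,y)=0$. Splitting off one agent at a time proves the base case.

Suppose the claim holds before a block $P$ moves to $y$. Let $h\in G\setminus P$ be unmoved, and fix the reports of the other unmoved agents of $G\setminus P$ anywhere in $Z_G$. By the induction hypothesis, Lemma 4.2 applies to the blocks $\{h\}$ and $P$. The value function of $P$ is therefore independent of the report of $h$ in $Z_G$.

Changing one report at a time, we see that $P$ has the same value function for all reports in $Z_G$ of the remaining unmoved agents of $G$. This function is differentiable at $y$. The outcome after the move is its tangent at $y$ in every case. □

A *smooth pair* for $Z_G$ consists of a point $x\in D\setminus Z_G$ and a nonzero vector $w\ge0$ such that:

- **(S1)** $w\cdot(a-x)<0$ for all $a\in Z_G$;
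- **(S2)** if $w\cdot v<0$, then $x+\varepsilon v\in Z_G$ for all sufficiently small $\varepsilon>0$.

A report $y$ is *above* the pair if $w\cdot(y-x)>0$, and *below* it if $w\cdot(y-x)<0$.

Let $A$ be a block of unmoved agents at a regular profile $\mathbf t$, with current value function $V$. Its *gain* is the function $g_A^{\mathbf t}=V-L(\mathbf t)$. The key lemma says that, near a smooth pair, the gain depends on the other reports only through the side on which they lie.

**Lemma 4.4.** *Let $(x,w)$ be a smooth pair for $Z_G$. Let $\mathbf t$ be a $G$-regular profile in which each moved agent is above or below the pair, and let $W$ be the set of moved agents above it. For every nonempty set $A\subseteq G$ of unmoved agents,*
$$g_A^{\mathbf t}=\varphi_{W\cup A}-\varphi_W\quad\text{in a neighborhood of }x.$$

*Proof.* We use induction on the number of moves, for all $A$ simultaneously. Before any move, $g_A^{\mathbf t}=\varphi_A$ and $W=\emptyset$.

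Suppose that $\mathbf t'$ arises from $\mathbf t$ by moving $P$ to $y$, and that $A$ is still unmoved. Write $L(\cdot,\cdot)$ for the outcome as a function of the reports of $A$ and $P$, with the other reports as in $\mathbf t$. By Lemma 4.3,
$$L(a,b)=L(\mathbf t),\qquad L(a,y)=L(\mathbf t')\qquad(a,b\in Z_G).\tag{5}$$
Applying Lemma 4.2 with the blocks in either order gives
$$L(x',a)[x']=L(x',z)[x'],\qquad L(a,x')[x']=L(z,x')[x']\qquad(a\in Z_G,\ x'\in D).\tag{6}$$

*Case 1: $y$ is below the pair.* By (S2), the open segment from $x$ to $y$ meets $Z_G$. The same holds for the segment from any $x'$ sufficiently near $x$. Choose distinct $a,b\in Z_G$ so that $x',a,b,y$ lie on a line in this order. Lemma 4.1, together with (5) and (6), gives
$$g_A^{\mathbf t'}(x')=\big(L(x',y)-L(a,y)\big)[x']=\big(L(x',b)-L(a,b)\big)[x']=g_A^{\mathbf t}(x').$$
The set of agents above the pair has not changed, so the claim follows.

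*Case 2: $y$ is above the pair.* By (S2), there is an $\varepsilon>0$ such that $a=x'-\varepsilon(y-x')$ lies in $Z_G$ for all $x'$ sufficiently near $x$. For any $b$ strictly between $x'$ and $y$, Lemma 4.1 and (5) give
$$g_A^{\mathbf t'}(x')=\big(L(x',y)-L(a,y)\big)[x']=\big(L(x',b)-L(a,b)\big)[x'].$$
Since gradients are bounded, the last expression equals $L(x',b)[b]-L(a,b)[b]+O(\|b-x'\|)$. The first two terms are value functions of $P$ evaluated at $b$, so they are continuous in $b$. Letting $b\to x'$ and using (6), we obtain
$$g_A^{\mathbf t'}(x')=L(x',x')[x']-L(z,x')[x']=g_{A\cup P}^{\mathbf t}(x')-g_P^{\mathbf t}(x').$$
Let $W_0$ be the set of moved agents above the pair in $\mathbf t$. By induction, the right-hand side equals $\varphi_{W_0\cup P\cup A}(x')-\varphi_{W_0\cup P}(x')$ near $x$, as required. □

**Lemma 4.5.** *In the situation of Lemma 4.4, suppose that $x\in Z_W$ and $x\notin Z_{W\cup A}$. Then $A$ can move to a point arbitrarily close to $x$ so that no quality in $T$ decreases, and $q_j$ strictly increases for every $j$ with $w_j>0$.*

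*Proof.* Put $\varphi=\varphi_{W\cup A}$. Since $\varphi_W$ vanishes near $x$, Lemma 4.4 shows that the value function of $A$ equals $L(\mathbf t)+\varphi$ on an open neighborhood of $x$.

By (S2), there is an $\varepsilon>0$ such that $x-\varepsilon e_j\in Z_G$ whenever $w_j>0$. Shrink the neighborhood so that $x'-\varepsilon e_j\in Z_G\subseteq Z_{W\cup A}$ for all its points $x'$ and all such $j$.

Since $x\notin Z_{W\cup A}$, every neighborhood of $x$ contains a nonempty open set on which $\varphi>0$. Move $A$ to a point $x'$ of such a set at which $\varphi$ is differentiable. The qualities in $T$ change by $\nabla\varphi(x')$, which is nonnegative because $\varphi$ is nondecreasing. If $w_j>0$, convexity gives
$$\varepsilon\,\partial_j\varphi(x')\ge\varphi(x')-\varphi(x'-\varepsilon e_j)=\varphi(x')>0.\qquad\square$$

### 4.4 Obtaining all omitted facilities together

**Lemma 4.6.** *Let $G\subseteq N$, let $c\in Z_G$, and let $U\subseteq T$ have $d\ge1$ elements. Suppose that, for every $B\subseteq G$ with $|B|\le\binom d2$ and every $j\in U$, the region $Z_{G\setminus B}$ contains no ray of direction $e_j$. Then there is a $G$-regular profile in which every agent of $G$ has moved to a point strictly greater than $c$, and $q_j>0$ for all $j\in U$.*

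*Proof.* Choose $c'\in Z_G$ with $c'>c$. We first find, for each $j\in U$, a smooth pair $(x,w)$ for $Z_G$ with $x>c$ and $w_j>0$.

Write points with coordinate $j$ last. Then
$$Z_G=\{(a,\sigma):a\in Z',\ 0<\sigma<\psi(a)\},$$
where $Z'$ is open and convex, and $\psi$ is concave and nonincreasing. The hypothesis with $B=\emptyset$ makes $\psi$ finite. Choose a point $a$ at which $\psi$ is differentiable, close enough to the projection of $c'$ that $(a,c'_j)$ lies in $Z_G$ and exceeds $c$. Put $x=(a,\psi(a))$ and $w=(-\nabla\psi(a),1)$. Then $x>c$ and $w\ge0$. Concavity gives (S1), and differentiability gives (S2).

From these pairs, select an inclusion-minimal family $(x^1,w^1),\dots,(x^\ell,w^\ell)$ such that the supports of the vectors $w^\alpha$ cover $U$. Then $\ell\le d$. By minimality, each $w^\alpha$ has a *private coordinate* $j_\alpha$, at which it is positive and all the other selected vectors are zero.

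We now use induction on $d$. Case 1 below cannot occur when $d=1$, and Case 2 does not use the induction hypothesis.

*Case 1: $x^\alpha\in Z_{G\setminus A}$ for some $\alpha$ and some $A\subseteq G$ with $|A|\le d-1$.*

Since $x^\alpha\notin Z_G$, the set $A$ is nonempty, and so $d\ge2$. Choose $j\in U$ with $w^\alpha_j>0$. Because $(d-1)+\binom{d-1}2=\binom d2$, the induction hypothesis applies to the group $G\setminus A$, the point $x^\alpha$ and the set $U\setminus\{j\}$.

It yields a regular profile on which every facility in $U\setminus\{j\}$ has positive quality. Exactly the agents of $G\setminus A$ have moved, and their reports are strictly greater than $x^\alpha$. They are therefore all above $(x^\alpha,w^\alpha)$. Apply Lemma 4.5 with $W=G\setminus A$, moving $A$ close enough to $x^\alpha$ that its report exceeds $c$. This makes $q_j$ positive and keeps the other qualities in $U$ positive.

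*Case 2: $x^\alpha\notin Z_{G\setminus A}$ for every $\alpha$ and every $A\subseteq G$ with $|A|\le d-1$.*

We first assign a different *pivot* to each pair. Declare all indices $\alpha$ open, put $H=\emptyset$, and examine the agents of $G$ in any order. For the current agent $h$, proceed as follows.

- If some open index $\alpha$ satisfies $x^\alpha\notin Z_{H\cup\{h\}}$, choose one such index and close it. Set $h_\alpha=h$ and $W_\alpha=H$, and leave $H$ unchanged.
- Otherwise, add $h$ to $H$.

Throughout this procedure, $x^\alpha\in Z_H$ for every open $\alpha$. If an index remained open at the end, then $G\setminus H$ would consist of at most $\ell-1\le d-1$ pivots, contrary to the case assumption. So all indices are closed. The pivots are distinct, no set $W_\alpha$ contains a pivot, and
$$x^\alpha\in Z_{W_\alpha},\qquad x^\alpha\notin Z_{W_\alpha\cup\{h_\alpha\}}.\tag{7}$$

Next we move the agents of $G$ who are not pivots. For such an agent $i$, consider the point
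$$c'+\lambda\sum_{\alpha:\ i\in W_\alpha}e_{j_\alpha}.$$
By (S1), $c'$ is below every pair. Since the coordinates $j_\alpha$ are private, for large $\lambda$ the displayed point is above pair $\alpha$ if $i\in W_\alpha$, and below it otherwise. It also exceeds $c$. These conditions are open, so we can move these agents one at a time to points that satisfy them.

Finally we move the pivots. By (S2), $x^\alpha-\varepsilon e_{j_\alpha}\in Z_G$ for small $\varepsilon>0$. For $\gamma\ne\alpha$, the vector $w^\gamma$ vanishes at $j_\alpha$, so (S1) gives
$$w^\gamma\cdot(x^\alpha-x^\gamma)=w^\gamma\cdot(x^\alpha-\varepsilon e_{j_\alpha}-x^\gamma)<0.$$
Hence every point sufficiently near $x^\alpha$ exceeds $c$ and is below all the other pairs.

For $\alpha=1,\dots,\ell$, move $h_\alpha$ to such a point using Lemma 4.5. The lemma applies by (7): at that time the moved agents above pair $\alpha$ are exactly those of $W_\alpha$, and all other moved agents are below it. No pivot's move lowers a quality in $T$, and the move of $h_\alpha$ strictly raises all qualities in the support of $w^\alpha$. Qualities are nonnegative and these supports cover $U$, so the final profile has the required properties. □

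*Proof of Theorem 4.1.* Suppose that the first alternative fails. Then the hypothesis of Lemma 4.6 must fail for $G=N$, $c=z$ and $U=T$. So there are $j\in T$ and $B\subseteq N$ with $|B|\le\binom r2$ such that $Z_{N\setminus B}$ contains a ray $\{a+\lambda e_j:\lambda\ge0\}$.

Let the agents in $B$ report $z$, and let the others report $a+\lambda e_j$. By Lemma 4.3 the outcome is the zero function, so all qualities in $T$ vanish. As $\lambda\to\infty$, the weight that the agents outside $B$ put on $j$ tends to 1.

This argument applies to every $\delta\in(0,1)$, and the preference of type $z$ tends to the uniform preference as $\delta\to0$. There are finitely many pairs $(j,B)$, so one of them works for arbitrarily small $\delta$. □

### 4.5 Lower bound on the ratio

**Lemma 4.7.** *Consider an SP mechanism, possibly randomized, that never builds more than $\kappa$ facilities. Suppose that its quality rule and a set $T$ of $r\ge2$ facilities satisfy the second alternative of Theorem 4.1. With $\beta=\binom r2$, its ratio on $n$ agents is at least*
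$$\frac{(n-\beta)m+\beta}{\beta\kappa}.$$

*Proof.* Put $b=|B|$, and consider the profiles from Theorem 4.1 as $\varepsilon\to0$. Each agent outside $B$ has utility at most $\varepsilon$. The qualities sum to at most $\kappa$, so each agent in $B$ has utility at most $\kappa(1/m+\varepsilon)$. Thus $SU\le b\kappa/m+o(1)$.

Building facility $j$ at 0 shows that $OPT\ge n-b+b/m-o(1)$. If $b=0$, the ratio is infinite. Otherwise it is at least $((n-b)m+b)/(b\kappa)$. This expression decreases in $b$, and $b\le\beta$. □

**Theorem 4.2.** *Suppose that no two feasible sets cover $M$. In the known-positions setting, every deterministic SP mechanism has ratio at least $n/\binom m2-1$ on $n$ agents.*

*Proof.* Let $S_0$ be the set built when all agents are at 0 and report uniform preferences, and put $T=M\setminus S_0$. By assumption $T$ is infeasible, so $|T|\ge2$ and no feasible set contains $T$. The first alternative of Theorem 4.1 is therefore impossible. Apply Lemma 4.7 with $\kappa=m$ and $\beta\le\binom m2$. □

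Theorems 3.1 and 4.2 prove Theorem 1.1. Together with Theorem 3.2, they show that for each fixed constraint the optimal deterministic ratio is either at most 8 or $\Theta(n)$.

## 5 CHOOSING K OUT OF M FACILITIES

### 5.1 Deterministic mechanism

We can now answer the question left open in [8].

**Theorem 5.1.** *Consider deterministic SP mechanisms for choosing $k$ out of $m$ facilities, in either the known-positions or the general setting.*

1. *If $m\le2k$, ratio 8 is achievable by a GSP mechanism.*
2. *If $m>2k$ and $n\ge k(k+1)$, the optimal ratio on $n$ agents lies between $\frac{nm}{k^2(k+1)}$ and $\frac{(n-1)m}k+1$.*
3. *If $k=1$ and $m\ge3$, the optimal ratio on $n$ agents is exactly $(n-1)m+1$.*

*Proof.* If $m\le2k$, two sets of size $k$ cover $M$, and Theorem 3.1 applies. The other upper bounds follow from Theorem 3.2.

Let $m>2k$. When all agents are at 0 with uniform preferences, the mechanism omits at least $k+1$ facilities. Let $T$ consist of exactly $k+1$ of them. They cannot all be built together, so Theorem 4.1 and Lemma 4.7 apply with $\kappa=k$ and $\beta=k(k+1)/2$. If $n\ge2\beta$, the resulting bound is at least $nm/(2\beta k)$, which proves part 2. If $k=1$, then $\beta=1$ and the bound equals $(n-1)m+1$. □

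### 5.2 Randomized mechanism

Theorem 4.1 also determines how much randomization is needed to avoid the impossibility. A randomized mechanism *uses at most $s$ sets* if, on every instance, the set of built facilities takes at most $s$ values with positive probability. These sets and their probabilities may depend on the reports. The locations may be distributed arbitrarily.

**Mechanism 5.1.** *Suppose that $m\le2ks$. Fix two lists, each consisting of $s$ sets of size $k$, that together cover $M$. Each agent votes for the list whose sets have the larger average weight for her, and the majority decides. Break all ties in favor of the first list. Choose a uniformly random set from the winning list and locate its facilities at $\frac12$.*

**Theorem 5.2.** *For choosing $k$ out of $m$ facilities in either the known-positions or the general setting, a randomized SP mechanism that uses at most $s$ sets and has bounded ratio exists if and only if $m\le2ks$. In that case, Mechanism 5.1 is GSP and has ratio at most $8s$. If $m>2ks$, every SP mechanism that uses at most $s$ sets has ratio at least*
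$$\frac{nm}{k^2s(ks+1)}\qquad\text{for }n\ge ks(ks+1).$$

*Proof.* Mechanism 5.1 is a majority vote between two fixed lotteries, so it is GSP by the argument of Theorem 3.1. The $2s$ sets have total weight at least 1 for every agent. Her preferred list therefore has average weight at least $1/(2s)$. At least $n/2$ agents obtain expected utility at least $1/(4s)$, so the ratio is at most $8s$.

Now let $m>2ks$. The quality rule of a mechanism that uses at most $s$ sets has at most $ks$ positive coordinates on every profile. Let $T$ consist of $ks+1$ facilities with quality zero on the uniform profile. The first alternative of Theorem 4.1 fails, and Lemma 4.7 with $\kappa=k$ and $\beta=\binom{ks+1}2$ gives the bound. □

A randomized voting rule is a quality rule whose coordinates sum to one. The same proof, with $k=1$ and no locations, gives the following statement.

**Corollary 5.1.** *Consider voting over $m$ alternatives with nonnegative unit-sum utilities, where agents report their utility vectors. There is a rule that is SP in expectation, always outputs a lottery over at most $s$ alternatives, and approximates the social utility within a factor independent of $n$, if and only if $s\ge m/2$.*

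## 6 CONCLUSIONS AND OPEN PROBLEMS

With private fractional preferences, a deterministic strategy-proof mechanism with bounded ratio exists exactly when two feasible sets cover all facilities. Knowing the agents' positions does not change this condition. For choosing $k$ out of $m$ facilities the threshold is $m=2k$, and beyond it a bounded ratio requires randomizing over at least $\lceil m/(2k)\rceil$ sets on some instances.

Several quantitative questions remain. We have not determined the best constant in the bounded case: the value 8 is tight for Mechanism 3.1, but we do not claim that it is optimal among all mechanisms. For $m>2k$, our bounds have the right order in $n$ and $m$ but differ by a factor of about $k(k+1)$.

It would also be useful to know the best size of the vetoing set in Theorem 4.1. The bound $\binom r2$ cannot be lowered below $r-1$, as shown by the rule in which each of $r-1$ fixed agents adds $1/(r-1)$ to the quality of her favorite facility. Finally, our proof uses additivity across facilities. The corresponding question for agents who use only their best built facility is open.
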